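\documentclass[10pt]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{observation}{Observation}

\begin{document}
\title{Approximation Guarantees for the Capacity Constrained Route Planner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An evacuation plan gives every occupant of a building a route and a schedule, without overloading any corridor. The Capacity Constrained Route Planner (CCRP) is a standard heuristic for computing such plans. It repeatedly finds an earliest-arrival route with Dijkstra's algorithm and reserves it. We compare its evacuation time with the optimum on arbitrary directed networks with edge capacities, unlimited waiting at nodes, and any number of sources and uncapacitated exits.

With $m$ edges, $k$ sources and $p$ people, the ratio is $O(\sqrt{m\min\{k,1+\log p\}})$. For $p\ge m$ this is tight up to a constant factor, on instances with zero travel times and unfavorable tie-breaking. Up to an additive term that depends only on the total edge capacity $U$, the ratio is $O(\log^2(2U))$. For growing crowds in a fixed network we find the exact worst-case limiting ratio. It is $1$ for one source and $1+\frac12+\dots+\frac1k$ for $k$ equal sources. It follows that the SSEP algorithm of Mishra, Mazumdar and Pal, which was claimed never to evacuate more slowly than CCRP, can be slower than Dijkstra-based CCRP by a factor linear in the number of nodes.
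\end{abstract}

\section{Introduction}
When a building or a district has to be cleared, the nearest exit is often the wrong one, because the corridors leading to it cannot carry everybody. An evacuation plan spreads people over routes and over time. The floor plan is described by a graph in which each edge has a \emph{capacity} and a \emph{travel time}. A plan is judged by the time at which the last person gets out.

Optimal plans can be computed in polynomial time, but the known algorithms are expensive. Much of the applied literature therefore uses the \emph{Capacity Constrained Route Planner} (CCRP) of Lu, George and Shekhar \cite{lu}, or measures itself against it. Mishra, Mazumdar and Pal \cite{mmp} analyze CCRP for one source and one exit and propose a faster replacement, SSEP. They leave open the case of many sources and exits, and ask for good lower and upper bounds. Behind all comparisons with CCRP lies a question that, to our knowledge, has not been answered: how far can CCRP be from the optimum?

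We study this question for networks with edge capacities and unlimited waiting at nodes. Let $T$ be the evacuation time of CCRP and $T^*$ the optimum. Suppose that there are $m$ edges of total capacity $U$, and $k$ sources holding $b_1\ge\dots\ge b_k$ people, $p$ in all. Our upper bounds hold for every way of breaking ties.
\begin{enumerate}
\item \emph{The worst case.} We prove $T\le22\sqrt{m\min\{k,1+\log_2p\}}\cdot T^*$ (Theorem~\ref{thm:upper}). For $p\ge m$ this is tight up to the constant (Theorem~\ref{thm:lower}). The matching instances use zero travel times and unfavorable tie-breaking.
\item \emph{Long evacuations.} We prove $T\le O(\log^2(2U))\cdot T^*+a(U)$ (Theorem~\ref{thm:long}). The term $a(U)$ is independent of the travel times and the populations, so the polynomial loss disappears once the evacuation takes sufficiently many time steps. We do not obtain $a(U)$ explicitly. The factor cannot be reduced below $\Omega(\log U)$ (Theorem~\ref{thm:crowdlower}).
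\item \emph{Large crowds.} In a fixed network, as $p$ grows, $T\le(1+o(1))HT^*$, where
\begin{equation}\label{eq:H}
H=H(b_1,\dots,b_k)=\sum_{i=1}^k\frac{b_i}{b_i+\dots+b_k}.
\end{equation}
For any prescribed proportions between the populations, no smaller factor is valid for all networks, however ties are broken (Theorems~\ref{thm:crowd} and~\ref{thm:crowdlower}).
\end{enumerate}

The proofs exploit a property that CCRP inherits from Dijkstra's algorithm: a person reaches \emph{every} node of the route as early as possible. Without it the ratio can be $\Omega(m)$ even for one source. This property is not taken into account in the analysis of \cite{mmp}. We show that SSEP can need nearly $(n-2)/2$ times as long as CCRP on a network with $n$ nodes (Corollary~\ref{cor:ssep}).

\section{Related Work}
Hoppe and Tardos \cite{ht} gave the first polynomial time algorithm for the quickest transshipment problem, which contains our problem. Faster algorithms are due to Schl\"oter, Skutella and Tran \cite{sst} and, for integral solutions, to Anapolska et al.\ \cite{abbg}. All three use submodular function minimization.

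Lu et al.\ \cite{lu} introduced CCRP and assessed its plans experimentally. Yin \cite{yin} and Gupta and Sarda \cite{gs} designed faster variants. For a single source, Mishra et al.\ \cite{mmp} bound the evacuation time of CCRP in terms of the number of paths it happens to use. That bound does not refer to the optimum.

With one source, CCRP is the sequential construction of a \emph{uniformly fastest route} equilibrium in a packet routing game, a notion studied by Scarsini, Schr\"oder and Tomala \cite{scarsini}. The closest earlier result is by Schmand, Sch\"urenberg and Strehler \cite{sss}. They show that these equilibria are within a factor $2$ of the optimal evacuation time when the graph is a chain of bundles of parallel edges. We treat all graphs, and also several sources that run empty at different moments.

The continuous counterparts of these equilibria are the Nash flows over time of Koch and Skutella \cite{ks}, who proved that they are optimal for one source and zero travel times. Their cut argument underlies our Lemma~\ref{lem:cut}. Bhaskar, Fleischer and Anshelevich \cite{bfa} obtained a ratio of $e/(e-1)$ when capacities may first be reduced. Correa, Cristi and Oosterwijk \cite{cco} showed that it suffices to reduce the inflow rate. They bound the growth of queues by a sum of logarithms that telescopes along paths, and we borrow this idea in Lemma~\ref{lem:growth}. Chen, Deng and Wang \cite{cdw} prove the associated monotonicity conjecture for a class of topologies. Olver, Sering and Vargas Koch \cite{osv} prove that single-source packet equilibria converge to Nash flows. We need a weaker limit statement that allows many sources and is uniform in the travel times, and we prove it directly.

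Two of our examples adapt known ones. The network in Theorem~\ref{thm:crowdlower} is a nested instance of the kind used against greedy load balancing \cite{anr}. The network in Corollary~\ref{cor:ssep} is a Braess graph \cite{rough}. Its zigzag path, which blocks many routes at once, is also the starting point of Theorem~\ref{thm:lower}.

\section{Problem Definition and Model}
The network is a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, without loops or isolated nodes. Edge $e$ has an integer capacity $c_e\ge1$ and an integer travel time $d_e\ge0$. We put $U=\sum_ec_e$, and write $d(Q)$ for the total travel time of a path or edge set $Q$. There are $k$ \emph{sources} with positive integer populations summing to $p$. Any person may use any exit, so we merge the exits into one \emph{sink} $t$ without outgoing edges. Every source is different from $t$ and has a path to $t$. In particular, $k\le m\le U$.

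Time runs through $0,1,2,\dots$. At most $c_e$ persons may enter $e=(v,w)$ at time $\theta$, and they reach $w$ at time $\theta+d_e$. We call $(e,\theta)$ a \emph{slot}. It is \emph{full} if $c_e$ persons have been assigned to it. People may wait at any node. The models in \cite{lu,mmp} also have node capacities, which we assume to be large enough to play no role.

\begin{definition}
The \emph{evacuation time} of a plan is the number of time steps it uses, that is, one plus the last arrival time at $t$. Its minimum over all plans is $T^*$.
\end{definition}

The upper bounds use only the following property of the optimum.

\begin{observation}\label{obs:opt}
Let $R$ be a set of sources with total population $B$. There is a list of $B$ simple paths from $R$ to $t$, each of travel time at most $T^*-1$, such that every edge $e$ lies on at most $c_eT^*$ of them.
\end{observation}

Indeed, take the routes of these $B$ persons in an optimal plan and remove any cycles. In particular $p\le UT^*$. Throughout, $x^+=\max\{x,0\}$.

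\section{The CCRP Algorithm and Some Observations}
\subsection{The Algorithm}
CCRP routes person $i$ in \emph{step} $i$, for $i=1,\dots,p$. A source is \emph{live} in step $i$ if some of its population has not been routed in earlier steps. Step $i$ is as follows.
\begin{enumerate}
\item For every node $v$, let $\ell_i(v)$ be the earliest time at which $v$ can be reached from a live source, starting at time $0$ and avoiding full slots. Put $\ell_i(v)=\infty$ if $v$ cannot be reached.
\item Choose a simple path from a live source to $t$, with a schedule that avoids full slots and reaches every node $v$ of the path at time $\ell_i(v)$.
\item Assign a person from that source to this route, and reserve the slots.
\end{enumerate}
Dijkstra's algorithm computes the labels, and its tree contains such a route to every reachable node. Any sequence of choices is called a \emph{run}. We write $T$ for its evacuation time. If person $i$ uses $e=(v,w)$, the slot used is $\ell_i(w)-d_e\ge\ell_i(v)$.

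Implementations assign a whole group to a route, until a slot fills or the source empties. The labels on the route do not change in the meantime, so this is a special case of a run.

\begin{lemma}\label{lem:basic}
Every run has the following properties.
\begin{enumerate}
\item[(a)] $\ell_i(v)\le\ell_{i+1}(v)$.
\item[(b)] For $e=(v,w)$, every slot $(e,\theta)$ with $\ell_i(v)\le\theta<\ell_i(w)-d_e$ is full before step $i$.
\item[(c)] If the same sources are live in steps $i$ and $i+1$, then $\ell_{i+1}(v)\le\ell_i(v)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sets of free slots and live sources only shrink, which gives (a). A free slot in (b) would allow an earlier arrival at $w$. For (c), take the route to $v$ in the Dijkstra tree of step $i$. On an edge $e$ of this route with head $w$, the persons $j\le i$ use only the slots $\ell_j(w)-d_e\le\ell_i(w)-d_e$. Hence the same route, delayed by one time unit, is available in step $i+1$. \qed
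\end{proof}

\subsection{Intervals and Queues}
We analyze a run piece by piece. Fix an interval $I=[f,g]$ of steps and let $M=g-f+1$. Put $\theta_0=\ell_{f-1}(t)+1$, or $\theta_0=0$ if $f=1$. Persons before $f$ use no slot at time $\theta_0$ or later. For $i\in I$ and $e=(v,w)$, define
\[
\lambda_i(v)=\max\{\theta_0,\min\{\ell_i(v),\ell_i(t)\}\},\qquad
q_i(e)=(\lambda_i(w)-\lambda_i(v)-d_e)^+ .
\]
We call $q_i(e)$ the \emph{queue} of $e$. The labels $\lambda_i$ are finite and satisfy (a) and (c) of Lemma~\ref{lem:basic}. A source $s$ that is live in step $g$ has $\lambda_i(s)=\theta_0$ for all $i\in I$.

\begin{definition}
The \emph{advance} of $I$ is $A=A(I)=\lambda_g(t)-\theta_0$.
\end{definition}

Since $\ell_g(t)+1-\theta_0\le A+1$, every partition of the steps into intervals gives
\begin{equation}\label{eq:sum}
T\le\sum_I(A(I)+1).
\end{equation}

\begin{lemma}\label{lem:queue}
Let $e=(v,w)$ and $i\in I$. The $q_i(e)$ consecutive slots of $e$ starting at time $\lambda_i(v)$ are filled by persons in $[f,i)$, all of whom reach $v$ by time $\lambda_i(v)$. Moreover, $q_f(e)=0$, and $q_{i+1}(e)\le q_i(e)+1$ if $i<g$.
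\end{lemma}
\begin{proof}
Suppose $q_i(e)\ge1$. Then $\lambda_i(w)>\lambda_i(v)\ge\theta_0$, so $\lambda_i(w)=\min\{\ell_i(w),\ell_i(t)\}$. Thus $\lambda_i(v)<\ell_i(t)$, which implies $\ell_i(v)\le\lambda_i(v)$. The slots in question are therefore full by Lemma~\ref{lem:basic}(b). They lie at time $\theta_0$ or later, so their users are in $[f,i)$. By Lemma~\ref{lem:basic}(a), these persons reach $v$ by time $\ell_i(v)$. For $i=f$ there are no such persons, so $q_f(e)=0$.

If $q_{i+1}(e)\ge1$, the last of its slots is used by some $j\in[f,i]$. This person reaches $w$ at time $\lambda_{i+1}(w)-1$, so $\lambda_i(w)\ge\lambda_j(w)\ge\lambda_{i+1}(w)-1$. Together with $\lambda_i(v)\le\lambda_{i+1}(v)$, this proves the last claim. \qed
\end{proof}

\subsection{Stages}
Let $B_i$ be the total \emph{initial} population of the sources that are live in step $i$. It is nonincreasing in $i$, and $B_i\ge p-i+1$.

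\begin{definition}
For $h\ge1$, \emph{stage} $h$ is the interval of steps $i$ with $p2^{-h}<B_i\le p2^{1-h}$.
\end{definition}

\begin{observation}\label{obs:stage}
There are at most $\min\{k,1+\log_2p\}$ nonempty stages. An interval $[f,g]$ contained in one stage has $M\le B_f<2B_g$.
\end{observation}

\section{The Worst-Case Ratio of CCRP}
\subsection{Upper Bound}
If an interval has a large advance, the paths of Observation~\ref{obs:opt} must contain long queues. We bound the queues on narrow edges through the time that people spend waiting. On wide edges we use the usual busy period argument for a queue.

\begin{lemma}\label{lem:wait}
Let $q(e)=\max_{i\in I}q_i(e)$. Then $\sum_ec_e\,q(e)(q(e)-1)\le2MA$.
\end{lemma}
\begin{proof}
For $e=(v,w)$, choose $i$ with $q_i(e)=q(e)$. By Lemma~\ref{lem:queue}, for each $0\le a<q(e)$, there are $c_e$ persons of $I$ who wait at $v$ from time $\lambda_i(v)$ until they enter $e$ at time $\lambda_i(v)+a$. This amounts to $c_eq(e)(q(e)-1)/2$ units of waiting for $e$, all between the times $\theta_0$ and $\theta_0+A$. Each of the $M$ persons waits at most $A$ units in this period. \qed
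\end{proof}

\begin{lemma}\label{lem:busy}
For $e=(v,w)$ and $i\in I$, there is $j\in[f,i]$ with
\[
\lambda_i(w)\le\lambda_j(v)+d_e+(i-j)/c_e .
\]
\end{lemma}
\begin{proof}
If $q_i(e)=0$, take $j=i$. Otherwise the slot of $e$ at time $z=\lambda_i(w)-d_e-1\ge\theta_0$ is full before step $i$. Let $a\ge\theta_0$ be minimal such that the slots $a,\dots,z$ are all full before step $i$. Let $j$ be the first person who uses one of them. Then $j\ge f$ and $i-j\ge c_e(z-a+1)$.

It remains to show $\lambda_j(v)\ge a$. This is clear if $a=\theta_0$. Otherwise slot $a-1$ is not full before step $j$, although $a-1<\ell_j(w)-d_e$. Lemma~\ref{lem:basic}(b) gives $\ell_j(v)\ge a$. As $v$ is on the route of $j$, we also have $\ell_j(t)\ge a$. \qed
\end{proof}

\begin{lemma}\label{lem:path}
Let $Q$ be a path to $t$ from a source that is live in step $g$. For every $\gamma>0$,
\[
A\le d(Q)+\frac M\gamma+\sum_{e\in Q:\,c_e<\gamma}q(e).
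\]
\end{lemma}
\begin{proof}
Traverse $Q$ backwards, keeping a current step $i$, initially $g$. On an edge $e=(v,w)$ with $c_e<\gamma$, keep $i$ and use $\lambda_i(w)\le\lambda_i(v)+d_e+q(e)$. On any other edge, apply Lemma~\ref{lem:busy} and replace $i$ by $j$. The current step decreases by less than $M$ in total. We start at the label $\lambda_g(t)$ and end at the label $\theta_0$, so adding the inequalities proves the claim. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Every run of CCRP satisfies $T\le22\sqrt{m\min\{k,1+\log_2p\}}\cdot T^*$.
\end{theorem}
\begin{proof}
Let $S$ be the number of nonempty stages, and put
\[
K=\sqrt{m/S},\qquad\gamma_h=\frac{p2^{-h}}{KT^*},\qquad\Gamma_h=\sum_{e:\,c_e<\gamma_h}c_e .
\]
Let $I=[f,g]$ be stage $h$ and let $B=B_g$, so that $M<2B$. Average Lemma~\ref{lem:path} over the $B$ paths that Observation~\ref{obs:opt} provides for the sources live in step $g$. This gives
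\[
A\le T^*-1+\frac{2B}{\gamma_h}+\frac{T^*}B\sum_{e:\,c_e<\gamma_h}c_eq(e).
\]
We have $q(e)\le1+(q(e)-1)^+$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:wait}, the sum is at most $\Gamma_h+\sqrt{2\Gamma_hMA}\le\Gamma_h+2\sqrt{\Gamma_hBA}$. Put $Z=(T^*)^2\Gamma_h/B$. Since $T^*\ge1$, the last term of the display is at most $Z+2\sqrt{AZ}\le A/2+3Z$. Using $K\gamma_hT^*<B\le2K\gamma_hT^*$, we obtain
\[
A+1\le2T^*+\frac{4B}{\gamma_h}+6Z\le\Bigl(2+8K+\frac{6\Gamma_h}{K\gamma_h}\Bigr)T^* .
\]
The thresholds $\gamma_h$ halve from one stage to the next. Hence $\sum_{h:\gamma_h>c_e}c_e/\gamma_h\le2$ for every edge, and $\sum_h\Gamma_h/\gamma_h\le2m$. By (\ref{eq:sum}) and $S\le m$,
\[
T/T^*\le2S+8KS+12m/K\le22\sqrt{mS}.
\]
Observation~\ref{obs:stage} completes the proof. \qed
\end{proof}

\subsection{A Matching Lower Bound}
In our instance every source has a private tree through which it could be emptied in three time steps. CCRP sends a thin stream of people across the branches of several trees, and thereby blocks all of them. The stream moves a little closer to the sink in each time step.

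Fix $S\ge1$ and $K=2^\kappa$ with $\kappa\ge1$. Let $\omega_h=2^{S-h}$ for $1\le h\le S$, and let $\omega_{S+1}=0$. The sources are $s_1,\dots,s_S$, where $s_g$ has population
\[
b_g=K\Bigl(\omega_g+\sum_{h=g+\kappa}^SK\omega_h\Bigr)\le3K\omega_g .
\]
All travel times are zero. The network has the following parts.
\begin{enumerate}
\item There are nodes $r_1,\dots,r_S$, with edges $(s_h,r_h)$ and, for $h<S$, $(r_h,r_{h+1})$. These edges have capacity $p$.
\item There is a node $y$, with a \emph{feeder} edge $(r_h,y)$ of capacity $\omega_h-\omega_{h+1}$ for each $h$.
\item \emph{Tree} $h$ begins with a \emph{root edge} of capacity $K\omega_h$ leaving $r_h$. Below it hangs a complete binary tree with $2^j$ \emph{branches} at depth $j=1,\dots,\kappa$, whose leaves are identified with $t$. A branch at depth $j$ is a path of $2K+1$ edges of capacity $K\omega_h/2^j$. Its edge number $2a$ is called its $a$-th \emph{gate}, for $1\le a\le K$.
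\end{enumerate}
Write each time $0\le\theta<SK$ as $\theta=(g-1)K+a-1$ with $1\le a\le K$, and call $g$ its \emph{phase}. For $h\ge g$, define the \emph{barrier} of tree $h$ at time $\theta$ as follows. If $h\ge g+\kappa$, it is the root edge. Otherwise it consists of the $a$-th gates of all branches at depth $\kappa-(h-g)$. Each of these gates has capacity $\omega_g$. A barrier separates $r_h$ from $t$ within its tree. Once it has left the root edge, it moves strictly downwards in every time step.
\begin{enumerate}
\setcounter{enumi}{3}
\item For each $\theta$, list all gates in the barriers at time $\theta$, in nondecreasing order of their tree index. This list is \emph{column} $\theta$. Add a \emph{link} edge from $y$ to the tail of its first gate, and from the head of each gate to the tail of the next. These links have capacity $\omega_g$.
\end{enumerate}

\begin{lemma}\label{lem:instance}
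This instance has at most $6SK^2$ edges and at most $3K2^S$ persons. It has $T^*\le3$, and there is a run of CCRP with $T=SK$.
\end{lemma}
\begin{proof}
A tree has $1+(2K-2)(2K+1)$ edges, and at most $(2K-2)K$ links end in it. There are at most three more edges per source. This gives the first bound, and $b_g\le3K\omega_g$ gives the second. Tree $g$ carries $K\omega_g$ persons per time step, so $T^*\le3$.

We describe the run for $\theta=0,\dots,SK-1$ in turn. Let $g$ be the phase of $\theta$. The persons assigned to $\theta$ start at $s_g$ and move at time $0$ to nodes $r_h$ with $h\ge g$. They wait there, and complete their trips at time $\theta$ as follows.
\begin{itemize}
\item A total of $\omega_g$ persons fill the feeders with $h\ge g$. From $y$ they pass through all gates of column $\theta$, using its links. They then spread over the subtree below the last gate and reach $t$.
\item For every $h\ge g+\kappa$, another $K\omega_h$ persons fill the root edge of tree $h$ and go down that tree.
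\end{itemize}
The routes are simple and respect the capacities. Source $s_g$ empties exactly at the end of phase $g$. At time $\theta$, all feeders and barriers with index $h\ge g$ are filled. In fact every edge that is used, outside part~1, is filled. So the same plan results when routes are assigned to maximal groups.

We must check that each node on these routes is reached as early as possible. This is clear for $s_g$ and the nodes $r_h$, and for all nodes if $\theta=0$. Let $\theta\ge1$. The live sources are $s_g,\dots,s_S$. For $\sigma<\theta$, let $W_\sigma$ contain, for every $h\ge g$, the nodes $s_h$ and $r_h$ and the nodes of tree $h$ above its barrier at time $\sigma$. This includes the tails of the barrier edges. The sets $W_\sigma$ increase with $\sigma$.

No link leaves $W_\sigma$. Indeed, a link that starts in $W_\sigma$ starts at the head of a gate of an earlier column. It ends at the tail of a gate of that same column, in a tree of equal or larger index, and this tail is in $W_\sigma$. Hence the only edges leaving $W_\sigma$ are feeders and barrier edges that are full at time $\sigma$. By induction on $\sigma$, no node outside $W_\sigma$ can be reached from a live source by time $\sigma$.

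After leaving the nodes $r_h$, the routes assigned to $\theta$ visit only nodes outside $W_{\theta-1}$. They reach them at time $\theta$, which is therefore the earliest possible time. So we have described a run, and its last arrival is at time $SK-1$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $24\le m\le p$ and $1\le k\le m$. There is an instance with zero travel times and at most $m$ edges, $k$ sources and $p$ persons, on which some run of CCRP has $T=\Omega(\sqrt{m\min\{k,\log p\}})\cdot T^*$.
\end{theorem}
\begin{proof}
Take $S=\min\{k,\lfloor m/24\rfloor,\lfloor(\log_2p)/3\rfloor\}$. Since $k\le m$, this is $\Omega(\min\{k,\log p\})$. Let $K$ be the largest power of two with $6SK^2\le m$. Then $K\ge2$ and $K>\sqrt{m/(24S)}$. The instance of Lemma~\ref{lem:instance} has at most $3\sqrt{p/6}\cdot p^{1/3}\le p$ persons, and $T/T^*\ge SK/3=\Omega(\sqrt{mS})$. \qed
\end{proof}

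\section{Long Evacuations}
In the instance above, one person lengthens the queues of many edges. We now show that this cannot continue for long. For an interval $I$ and $i\in I$, define the \emph{queue volume}
\[
\Psi_i=\sum_ec_eq_i(e).
\]
Over a long stretch of steps, a person turns out to add at most $2+\ln U$ to $\Psi$ on average, however many edges the routes have.

\subsection{A Continuous Limit}
A \emph{segment} of length $N$ is a subinterval $[i,i+N]$ of an interval $I$ of a run, in which the set of live sources does not change. For $z\in\{0,1/N,\dots,1\}$ and $e=(v,w)$, put
\begin{align*}
L_v(z)&=(\lambda_{i+zN}(v)-\lambda_i(v))/N,\\
X_e(z)&=\#\{\text{persons in }[i,i+zN)\text{ who enter }e\text{ at time }\theta_0\text{ or later}\}/N,\\
D_e(z)&=\delta_e+L_w(z)-L_v(z).
\end{align*}
Here $\delta_e$ is $(\lambda_i(w)-\lambda_i(v)-d_e)/N$, truncated to $[-2,2]$. Interpolate these functions linearly on $[0,1]$. The functions $L_v$ and $X_e$ are nondecreasing and $1$-Lipschitz; for $L_v$ this is Lemma~\ref{lem:basic}. Since $|L_w-L_v|\le1$, the truncation changes neither the sign of $D_e$ nor the increments of $D_e^+$. In particular,
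\begin{equation}\label{eq:psi}
(\Psi_{i+N}-\Psi_i)/N=\sum_ec_e\bigl(D_e(1)^+-D_e(0)^+\bigr).
\end{equation}

\begin{lemma}\label{lem:limit}
Consider a sequence of segments with $N\to\infty$, all on the same graph with the same sink and capacities. Travel times and populations may vary. Along a subsequence, the functions $L_v,X_e,D_e$ converge uniformly. For almost every $z$, the derivatives $\mu_v=L_v'(z)\in[0,1]$ and $x_e=X_e'(z)\ge0$ of the limits satisfy the following, for all edges $e=(v,w)$.
\begin{enumerate}
\item[(F1)] The inflow of $x$ at $t$ is at most $1$. At every other node, the outflow of $x$ is at least its inflow.
\item[(F2)] $x_e\le c_e\mu_w$.
\item[(F3)] If $D_e(z)<0$, then $x_e=0$.
\item[(F4)] If $D_e(z)>0$, then $x_e=c_e\mu_w$.
\end{enumerate}
\end{lemma}
\begin{proof}
The subsequence exists by the Arzel\`a--Ascoli theorem. The limits are Lipschitz, hence differentiable almost everywhere.

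The edges that a person enters at time $\theta_0$ or later form a suffix of the route. Thus the sum of the $X_e$ entering $t$ is $1$-Lipschitz. At any other node, the sum of the outgoing $X_e$ minus the sum of the incoming $X_e$ is nondecreasing. Both properties pass to the limit and give (F1).

Suppose that person $j\in I$ enters $e$ at time $\theta_0$ or later. Then $\lambda_j(w)=\ell_j(w)$, and the slot used is $\lambda_j(w)-d_e\ge\lambda_j(v)$. Hence at most $c_e(\lambda_{j'}(w)-\lambda_j(w)+1)$ persons of any range $[j,j')$ are counted in $X_e$. Dividing by $N$ and passing to the limit gives (F2). The same inequality shows that nobody is counted while $D_e$ is negative. By uniform convergence, this gives (F3).

Finally, let $D_e(z)>0$ in the limit. For large $N$, the queue of $e$ is positive in all steps corresponding to a fixed neighborhood of $z$. Let $[j,j']$ be a range of such steps, and let $a$ be an integer with $\lambda_j(w)<a<\lambda_{j'}(w)$. Labels rise by at most one per step, so $\lambda_r(w)=a+1$ for some $r\in(j,j']$. By Lemma~\ref{lem:queue}, the slot $a-d_e\ge\theta_0$ is filled by persons in $[f,r)$. Their label at $w$ is $a$, so they come after $j$. Hence at least $c_e(\lambda_{j'}(w)-\lambda_j(w)-1)$ persons of $[j,j')$ are counted in $X_e$. In the limit $x_e\ge c_e\mu_w$, and (F4) follows from (F2). \qed
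\end{proof}

\subsection{Analysis of the Queue Volume}
\begin{lemma}\label{lem:growth}
For every $U$ there is a positive integer $N_0=N_0(U)$ such that, in every instance of total capacity $U$, every segment $[i,i+N]$ with $N\ge N_0$ satisfies
\[
\Psi_{i+N}-\Psi_i\le(2+\ln U)N .
\]
\end{lemma}
\begin{proof}
Otherwise there are violating segments with $N\to\infty$. Up to isomorphism, there are finitely many choices of graph, sink and capacities with total capacity $U$. We may therefore assume that these are fixed, and take a limit by Lemma~\ref{lem:limit}. By (\ref{eq:psi}), the Lipschitz function $\Phi=\sum_ec_eD_e^+$ has $\Phi(1)-\Phi(0)\ge2+\ln U$. We obtain a contradiction by showing that $\Phi'\le1+\ln U$ almost everywhere.

Fix $z\in(0,1)$ at which all $L_v$, $X_e$ and $D_e^+$ are differentiable and (F1)--(F4) hold. Consider the contribution of $e=(v,w)$ to $\Phi'(z)$.
\begin{itemize}
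\item If $D_e(z)<0$, it is $0$, and $x_e=0$.
\item If $D_e(z)=0$, differentiability of $D_e^+$ forces $D_e'(z)=0$. So the contribution is $0$, and $\mu_v=\mu_w$.
\item If $D_e(z)>0$, it is $c_e(\mu_w-\mu_v)$, and $x_e=c_e\mu_w$.
\end{itemize}
Thus an edge with $x_e=0$ contributes at most $0$. An edge with $x_e>0$ has $\mu_w>0$ by (F2), and contributes $x_e(1-\mu_v/\mu_w)$. Hence
\[
\Phi'(z)\le\sum_{e=(v,w):\,x_e>0}x_e\Bigl(1-\frac{\mu_v}{\mu_w}\Bigr).
\]

By (F1), $x$ decomposes into cycles and paths ending at $t$, where the paths have total weight at most $1$. If $\mu_v>0$, then $1-\mu_v/\mu_w\le\ln(\mu_w/\mu_v)$. This applies to all edges of a cycle, so the terms $1-\mu_v/\mu_w$ on a cycle sum to at most $0$. It also applies to all edges of a path except the first, whose term is at most $1$. If the first edge has head $w$, the terms on the path therefore sum to at most
\[
1+\ln\frac{\mu_t}{\mu_w}\le\ln U+1+\ln\frac1{U\mu_w}\le\ln U+\frac1{U\mu_w}.
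\]
The paths with first edge $e$ have total weight at most $x_e$. Using (F2), we conclude that
\[
\Phi'(z)\le\ln U+\sum_{e=(v,w):\,x_e>0}\frac{x_e}{U\mu_w}\le\ln U+\sum_e\frac{c_e}U=\ln U+1 .
\]
This is the required contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:long}
There is a function $a(U)$ such that every run of CCRP, on every instance of total capacity $U$, satisfies
\[
T\le(7+2\ln U)\min\{k,1+\log_2U\}\cdot T^*+a(U).
\]
\end{theorem}
\begin{proof}
The steps with $B_i\le T^*$, if there are any, form one final interval with $M\le T^*$. Apply Lemma~\ref{lem:path} with $\gamma=1$ to a path from Observation~\ref{obs:opt}. This gives $A+1\le2T^*$ for that interval.

Group the other steps by stage. Since $p\le UT^*$, this gives at most $\min\{k,1+\log_2U\}$ intervals. Let $[f,g]$ be one of them and let $B=B_g$, so that $B>T^*$ and $M<2B$. The interval splits into at most $k$ segments. By Lemma~\ref{lem:queue}, $\Psi_f=0$, and $\Psi$ grows by at most $U$ in any one step. We use this for segments shorter than $N_0$ and for the transitions between segments, and Lemma~\ref{lem:growth} for the other segments. This gives
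\[
\Psi_g\le(2+\ln U)M+kUN_0 .
\]
Every path $Q$ to $t$ from a source live in step $g$ has $A\le d(Q)+\sum_{e\in Q}q_g(e)$. Averaging over the paths of Observation~\ref{obs:opt} yields
\[
A+1\le T^*+\frac{T^*}B\Psi_g\le(5+2\ln U)T^*+kUN_0 .
\]
By (\ref{eq:sum}) and $k\le U$, the theorem holds with $a(U)=U^3N_0(U)$. \qed
\end{proof}

\section{Large Crowds}
We now fix the network, including its travel times, and let the populations grow. The factor $H$ is defined by (\ref{eq:H}), with the populations in nonincreasing order.

\subsection{Upper Bound}
An \emph{epoch} is a maximal interval of steps with the same set $R$ of live sources. There are $k$ epochs. Let $\rho(R)$ be the minimum capacity of a cut separating $R$ from $t$.

\begin{lemma}\label{lem:cut}
For every network and $\varepsilon>0$ there is a constant $a$ such that every epoch of every run, for any populations, satisfies $A\le(1+\varepsilon)M/\rho(R)+a$.
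\end{lemma}
\begin{proof}
Take the epoch $[f,g]$ as the interval $I$. All queues vanish in step $f$, so
\begin{equation}\label{eq:start}
\theta_0\le\lambda_f(v)\le\lambda_f(t)\le\theta_0+d(E)\qquad\text{for all }v .
\end{equation}
With Lemma~\ref{lem:basic}(c), this gives $A\le d(E)+M$. If the lemma fails, there is therefore a sequence of epochs with $M\to\infty$ and $A>(1+\varepsilon)M/\rho(R)$. We may assume that $R$ is fixed. Regard each epoch as a segment, and take a limit by Lemma~\ref{lem:limit}. By (\ref{eq:start}), the limit has $D_e=L_w-L_v$ for every edge, $L_v\le L_t$ for every node, and $L_t(1)\ge(1+\varepsilon)/\rho(R)$. Also $L_s=0$ for $s\in R$.

Fix $z\in(0,1)$ at which the derivatives exist and (F1)--(F4) hold. If $L_t(z)=0$, then $\mu_t=0$. Otherwise $Y=\{v:L_v(z)=L_t(z)\}$ contains $t$ and is disjoint from $R$. For $w\in Y$, the function $L_t-L_w$ has a minimum at $z$, so $\mu_w=\mu_t$. By (F4), every edge $e$ entering $Y$ has $x_e=c_e\mu_t$. By (F3), no flow leaves $Y$. Now (F1) gives $\rho(R)\mu_t\le1$. Integrating, we get $L_t(1)\le1/\rho(R)$, a contradiction. \qed
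\end{proof}

\begin{theorem}\label{thm:crowd}
For every network and $\varepsilon>0$ there is a constant $a'$ such that every run of CCRP, for any populations, satisfies $T\le(1+\varepsilon)HT^*+a'$. In particular, in a fixed network with one source, $T/T^*\to1$ as $p\to\infty$.
\end{theorem}
\begin{proof}
Number the sources in the order in which they empty, and let $P_j=b_j+\dots+b_k$. Let epoch $j$ have $M_j$ steps and live set $R_j$. By Observation~\ref{obs:opt}, $P_j\le\rho(R_j)T^*$. Lemma~\ref{lem:cut} and (\ref{eq:sum}) give
\[
T\le(1+\varepsilon)T^*\sum_j\frac{M_j}{P_j}+k(a+1).
\]
We have $M_j+\dots+M_k\le b_j+\dots+b_k$ for all $j$, and the weights $1/P_j$ increase with $j$. Summation by parts gives $\sum_jM_j/P_j\le\sum_jb_j/P_j$.

The last sum is largest when the populations are in nonincreasing order. Indeed, suppose that two neighboring populations $u\ge v$ are followed by a total of $w$. Placing $u$ first instead of $v$ changes the sum by
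\[
\frac{(u-v)uv}{(u+v+w)(u+w)(v+w)}\ge0 .
\]
So the sum is at most $H$. The last statement follows because $H=1$ for one source, and $T^*\ge p/U$. \qed
\end{proof}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:crowdlower}
The following hold with positive travel times and for every run of CCRP.
\begin{enumerate}
\item Let $\beta_1\ge\dots\ge\beta_k$ be positive integers and let $\varepsilon>0$. There is a network in which the populations $N\beta_1,\dots,N\beta_k$ give $T\ge(H(\beta_1,\dots,\beta_k)-\varepsilon)T^*$ for all large $N$.
\item For every $k$ there is a graph of total capacity $U\le(k^3+1)2^k$, and a sequence of instances on it, with $T^*\to\infty$ and $T\ge(k/4-o(1))T^*$.
\end{enumerate}
Thus the factor $H$ in Theorem~\ref{thm:crowd} is best possible, and the factor in Theorem~\ref{thm:long} cannot be replaced by $o(\log U)$.
\end{theorem}
\begin{proof}
Let $\beta=\sum_i\beta_i$, and give source $s_i$ the population $N\beta_i$, so that $p=N\beta$. The graph has \emph{exit edges} $(v_j,t)$ of capacity $\beta_j$ and travel time $1$. It has \emph{entry edges} $(s_i,v_j)$ for all $1\le i\le j\le k$, whose data we choose below.

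Let $\pi_i$ be the last person routed from $s_1,\dots,s_i$, and let $\tau_i$ be that person's arrival time. Put $\pi_0=\tau_0=0$. Suppose that, for every $i$, at most $F$ persons of $s_i$ are routed before $\pi_{i-1}$. The other persons of $s_i$ arrive between the times $\tau_{i-1}$ and $\tau_i$, through exit edges with $j\ge i$. Hence $\tau_i-\tau_{i-1}+1\ge(N\beta_i-F)/(\beta_i+\dots+\beta_k)$, and
\begin{equation}\label{eq:low}
T\ge NH-k(F+1).
\end{equation}

\emph{Part 1.} Choose an integer $C>\max\{\beta,k^2\beta/\varepsilon\}$. Give $(s_i,v_j)$ capacity $C^{k+1-i}$ and travel time $1$. Sending the persons of $s_i$ through $v_i$ shows $T^*\le N+2$.

For $i\ge2$, person $\pi_{i-1}$ starts at some $s_h$ with $h<i$, and this source is live until step $\pi_{i-1}$. Suppose that an earlier person enters $(s_i,v_j)$ at time $\theta$. By Lemma~\ref{lem:basic}(b), the slots $0,\dots,\theta-1$ of $(s_h,v_j)$ are full, so $\theta\le p/C^{k+1-h}$. Thus $(s_i,v_j)$ carries at most $p/C+C^k$ persons before $\pi_{i-1}$. We may take $F=k(p/C+C^k)$ in (\ref{eq:low}). This gives $T\ge N(H-k^2\beta/C)-O(1)$ as $N\to\infty$.

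\emph{Part 2.} Let $\beta_i=2^{k-i}$, so that $H\ge k/2$. Give every entry edge $(s_i,v_j)$ capacity $k\beta$ and travel time $i(\lfloor N/k\rfloor+1)$. Then $U\le(k^3+1)2^k$ and $N\le T^*\le2N+k+1$. Every entry edge always has a free slot at some time at most $\lfloor N/k\rfloor$. So a live source $s_h$ reaches $v_j$ strictly earlier than any $s_i$ with $h<i\le j$. Hence (\ref{eq:low}) holds with $F=0$. \qed
\end{proof}

\subsection{Limitation of the SSEP Algorithm}
SSEP \cite{mmp} works with a single source. It repeatedly selects a shortest path, subtracts its capacity from its edges, and deletes the saturated edges. It then sends people along the selected paths at their capacities. Theorem~1 of \cite{mmp} states that the result is never slower than that of CCRP. This fails when CCRP takes its routes from the Dijkstra tree and waiting at nodes is allowed.

\begin{corollary}\label{cor:ssep}
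For every $K\ge2$ there is a single-source network with $n=2K+2$ nodes, unit capacities and positive travel times, in which the evacuation time of SSEP is at least $K-o(1)$ times that of every run of CCRP, as $p\to\infty$.
\end{corollary}
\begin{proof}
Take a path $P=s,u_1,v_1,u_2,v_2,\dots,u_K,v_K,t$ with unit travel times. Add edges $(s,u_i)$ of travel time $2i$ for $i\ge2$, and edges $(v_i,t)$ of travel time $2(K-i)+2$ for $i<K$. Each added edge is longer by one than the part of $P$ that it bypasses, so $P$ is the unique shortest path. Deleting its edges disconnects $s$ from $t$. Hence SSEP uses only $P$, and needs more than $p$ time steps.

The $K$ paths $s,u_i,v_i,t$ are edge-disjoint, so $T^*\le\lceil p/K\rceil+2K+3$. By Theorem~\ref{thm:crowd}, $T\le(1+o(1))p/K$. \qed
\end{proof}

\begin{remark}
The proof in \cite{mmp} assumes, in its Observation~2, that a new path of CCRP avoids the edges saturated by earlier paths. For $K=2$ above, the second or third person reaches $u_2$ by the direct edge and then continues along $P$.

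Suppose instead that a route only had to reach $t$ as early as possible. Then sending person $i$ along $P$ at time $i-1$ would be allowed. Indeed, every route contains some edge $(u_j,v_j)$, and person $i$ could not enter it earlier than by following $P$. The ratio would tend to $K=\Omega(m)$. So earliest arrival at the intermediate nodes is essential for Theorems~\ref{thm:upper}, \ref{thm:long} and~\ref{thm:crowd}.
\end{remark}

\section{Conclusion and Future Work}
For networks with edge capacities and unlimited waiting, we have determined the worst-case ratio of CCRP up to a constant factor when $p\ge m$, and its worst-case limiting ratio for large crowds exactly. We have also shown that the ratio is polylogarithmic in the total capacity for sufficiently long evacuations. The following questions are not settled here.
\begin{itemize}
\item Find the worst-case order of the ratio when all travel times are positive, or when ties are broken in the best way. Theorem~\ref{thm:upper} still applies, but Theorem~\ref{thm:lower} does not.
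\item Close the gap between $\log U$ and $\log^2U$ for long evacuations with many sources.
\item Give explicit bounds on the additive terms in Theorems~\ref{thm:long} and~\ref{thm:crowd}.
\item Extend the analysis to nodes that have room for only a limited number of waiting people.
\end{itemize}

\end{document}
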